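# Relations among maximal nonlinear conditional correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the joint range of the maximal nonlinear conditional correlations $\rho_1(X_A,X_B|X_C)$ of $n$ random variables is studied, where $A$, $B$ and $C$ run over disjoint index sets. It is shown that an array of positive numbers consists of their essential suprema if and only if it consists of the cosines of the corresponding angles in a nested family of subspaces of a Hilbert space. For three variables, this gives an exact nonlinear replacement for the recursion formula for partial correlations. For the mean squares $E\rho_1^2$, no relation between different conditioning sets survives: every strictly monotone array occurs. Finally, it is shown that the validity of inequalities among the essential suprema is undecidable. The same proof shows that conditional independence implication is undecidable for strictly positive distributions, even if no statement involves more than three variables.

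## 1. Introduction

The question studied here is which values the maximal nonlinear conditional correlations of several random variables can take simultaneously.

The maximal correlation $\rho(X,Y)$ is the supremum of $\operatorname{corr}(f(X),g(Y))$ over square integrable transforms. Huang [6] introduced a conditional version $\rho_1(X,Y|Z)$, a function of $Z$ that vanishes almost surely exactly when $X$ and $Y$ are conditionally independent given $Z$. It has two natural numerical summaries. Its essential supremum is the maximal partial correlation of Romanovič [16]. Its mean square is, after normalization, the quantity estimated by the test statistic in [6].

For normal variables, $\rho_1$ is the absolute partial correlation, and partial correlations are tied together by the recursion of Yule [19],

$$r_{12|3}=\frac{r_{12}-r_{13}r_{23}}{\sqrt{(1-r_{13}^2)(1-r_{23}^2)}}.\tag{1.1}$$

It is natural to ask what takes the place of (1.1) for general distributions. The answer determines which conclusions can be drawn from several conditional independence statements that hold only approximately.

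Various individual inequalities are known. Chain and tensorization inequalities can be found in Peyre [13], Beigi and Gohari [1] and Yu [18]. Related estimates occur in Kassabov [7] for arrangements of subspaces and in Oppenheim [12] for links of simplicial complexes. These are all proved by $L^2$ arguments. Random variables have more structure than such arguments use: conditional expectations preserve positivity, and $\sigma(X,Y)$ is generated by $\sigma(X)$ and $\sigma(Y)$. Whether this structure yields further inequalities does not seem to have been asked.

The corresponding question for conditional mutual information has been studied extensively. Zhang and Yeung [20] showed that the basic Shannon inequalities are incomplete for four variables, and Kenig and Suciu [8] studied approximate implications between conditional independence statements. Li [11] and Kühne and Yashfe [10] proved that exact implication is undecidable. Their constructions force some variables to be functions of others, and so rely on zero probabilities.

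Three results are obtained here.

1. For the essential suprema, Hilbert space geometry is the only constraint. Every array of positive values that it permits is attained exactly (Theorem 3.1).
2. For the mean squares, the closure of the joint range is the polytope defined by symmetry and monotonicity (Theorem 3.2).
3. No algorithm decides which inequalities hold for the essential suprema (Theorem 3.3). As a consequence, the undecidability in [10, 11] extends to strictly positive distributions and to nonsingular normal vectors, with at most one conditioning variable in each statement.

Section 2 contains definitions and two elementary facts. The main results are stated in Section 3, and the case of three variables is worked out in Section 4. Section 5 has some remarks, and the longer proofs are collected in Section 6.

## 2. Profiles and nested families

All random elements take values in standard Borel spaces. Only the generated $\sigma$-fields matter, so they can always be recoded as real random variables. Correlations involving a constant are taken to be $0$. The following known results will be used.

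- **(K1)** If the pairs $(U_l,V_l)$, $l\ge1$, are independent, then $\rho((U_l)_l,(V_l)_l)=\sup_l\rho(U_l,V_l)$. See [2, 17]; the countable case follows from the finite one by martingale convergence.
- **(K2)** If $U$ and $V$ are jointly normal sequences, then $\rho(U,V)$ is the supremum of the correlations between linear combinations of their terms [9].
- **(K3)** If $U$ and $V$ take finitely many values, then $\rho(U,V)$ is the operator norm of the matrix with entries $(P(u,v)-P(u)P(v))/\sqrt{P(u)P(v)}$, indexed by the values of positive probability [13, Proposition 1.2.1].

Call a pair $f(X,Z)$, $g(Y,Z)$ admissible if, given $Z$, both have mean $0$ and second moment $0$ or $1$. In [6], $\rho_1(X,Y|Z)$ is defined as the smallest function of $Z$ that is almost surely at least $E(fg|Z)$ for each admissible pair. Let

$$\bar\rho(X,Y|Z)=\operatorname{ess\,sup}\rho_1(X,Y|Z),$$

and let $P_Z$ denote conditional expectation given $Z$, acting on square integrable variables of mean zero. The next fact is known (compare [1, 18]) and is proved for completeness.

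**Fact 1.** (i) *Almost surely, $\rho_1(X,Y|Z)$ is the maximal correlation of the conditional distribution of $(X,Y)$ given $Z$.*

(ii) $\bar\rho(X,Y|Z)=\|P_{(X,Z)}P_{(Y,Z)}-P_Z\|$.

*Proof.* Let $\mathcal D$ be the set of pairs of rational-valued simple functions over fixed countable algebras generating the Borel sets. Such functions are dense in $L^2$ of every distribution. Hence the maximal correlation $R(Z)$ of the conditional distribution is the supremum of the conditional correlations over the countable set $\mathcal D$. Each of these is $E(fg|Z)$ for an admissible pair, and every admissible pair has $E(fg|Z)\le R(Z)$. This gives (i).

The norm $c$ in (ii) is the supremum of $Efg$ over $f(X,Z)$ and $g(Y,Z)$ of unit norm and zero conditional mean. By (i) and the Cauchy inequality, $c\le\bar\rho$. Suppose that an admissible pair has $E(fg|Z)>c$ on an event $F\in\sigma(Z)$ of positive probability. Then $E(fg1_F)>cP(F)\ge c\|f1_F\|\|g1_F\|$, which is impossible. So $\bar\rho\le c$. $\square$

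Let $N=\{1,\dots,n\}$. A *triple* $\tau=(A,B|C)$ consists of disjoint subsets of $N$ with $A$ and $B$ nonempty. An *array* is a function from the triples to $[0,1]$. Unions are written as $AC$, singletons as $i$, and an empty $C$ is omitted.

**Definition 1.** The *profile* and the *mean profile* of $X=(X_1,\dots,X_n)$ are the arrays

$$\bar\rho_X(A,B|C)=\bar\rho(X_A,X_B|X_C),\qquad m_X(A,B|C)=\bigl(E\rho_1^2(X_A,X_B|X_C)\bigr)^{1/2}.$$

**Definition 2.** A *nested family* $H$ consists of closed subspaces $H_I$, $I\subset N$, of a separable real Hilbert space, such that $H_\emptyset=\{0\}$ and $H_I\subset H_J$ for $I\subset J$. With $P_I$ the orthogonal projection onto $H_I$, let

$$c_H(A,B|C)=\|P_{AC}P_{BC}-P_C\|=\|(P_{AC}-P_C)(P_{BC}-P_C)\|.$$

Three comments on Definition 2 are in order.

1. The number $c_H(A,B|C)$ is the cosine of the smallest angle between $H_{AC}\ominus H_C$ and $H_{BC}\ominus H_C$.
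2. It is not required that $H_{IJ}$ be spanned by $H_I$ and $H_J$. That case corresponds to jointly normal variables.
3. For an orthogonal direct sum of families, $c_{H\oplus H'}=\max(c_H,c_{H'})$.

**Fact 2.** *For a nested family with $c=c_H$ and distinct indices,*

$$\|P_iP_j-P_iP_kP_j\|\le c(i,j|k)\tag{2.1}$$

*and*

$$\bigl(3-c(k,l)\bigr)\,c(i,j)\le 1+c(k,l)+2c(i,j|k)+2c(i,j|l).\tag{2.2}$$

*Proof.* The operator in (2.1) equals $P_i(P_{ik}P_{jk}-P_k)P_j$. For (2.2), let $Q=P_k+P_l$. Then $Q=SS^*$, where $S(u,v)=u+v$ on $H_k\oplus H_l$, so $0\le Q\le 1+c(k,l)$. Take unit vectors $f\in H_i$ and $g\in H_j$, and put $r=\langle f,g\rangle$. By (2.1),

$$2r-c(i,j|k)-c(i,j|l)\le\langle f,Qg\rangle\le\tfrac14\langle f+g,Q(f+g)\rangle\le\tfrac12\bigl(1+c(k,l)\bigr)(1+r).$$

Rearrange and take the supremum over $f$ and $g$. $\square$

## 3. The joint range

### 3.1. Essential suprema

Call random elements $G_I$, $I\subset N$, a *nested system* if $G_\emptyset$ is constant and $G_I$ is almost surely a function of $G_J$ for $I\subset J$. Here $G_{IJ}$ may contain more information than the pair $(G_I,G_J)$. The following lemma says that, apart from zero values, maximal conditional correlations cannot distinguish such a system from one formed by the subvectors of a random vector.

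**Lemma 1.** *Let $(G_I)$ be a nested system and $\varepsilon>0$. On an extension of the probability space there are $X_1,\dots,X_n$ such that, for every triple, almost surely*

$$R\le\rho_1(X_A,X_B|X_C)\le\max(R,\varepsilon),\qquad\text{where } R=\rho_1(G_{AC},G_{BC}|G_C).\tag{3.1}$$

*If $G_N$ takes finitely many values, then the $X_i$ can be chosen to do so.*

Lemma 1 is proved in Section 6.1. Each $G_I$ is split into shares held by the coordinates in $I$, in such a way that the shares are nearly uncorrelated even when $G_I$ is known. Related encodings are used in cryptography for leakage-resilient storage [3].

**Theorem 3.1.**

(i) *Every profile is of the form $c_H$.*

(ii) *For every nested family $H$ and every $\varepsilon>0$, there are real random variables $X_1,\dots,X_n$ such that, almost surely,*

$$\rho_1(X_A,X_B|X_C)=c_H(A,B|C)\quad\text{whenever }c_H(A,B|C)>0,$$

*and $\rho_1(X_A,X_B|X_C)\le\varepsilon$ for the other triples.*

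(iii) *The set of arrays $c_H$ is closed.*

*Consequently, the arrays $c_H$ form the closure of the set of profiles, and an array without zero entries is a profile if and only if it is of the form $c_H$.*

The proof is in Section 6.2.

The exception for zero entries cannot be removed. For $n=3$, let $H_{\{1,3\}}$ and $H_{\{2,3\}}$ be lines at angle $\arccos r$ in a plane $H_N$, and let the other subspaces be zero. Then

$$c_H(1,2|3)=c_H(2,1|3)=r,\quad\text{and all other entries are }0.\tag{3.2}$$

For $r>0$ this is not a profile, since independence of $X_1$ and $(X_2,X_3)$ implies conditional independence of $X_1$ and $X_2$ given $X_3$.

Theorem 3.1 reduces the search for a sharp inequality to a problem about projections.

**Corollary 1.** *Let $\Sigma$ be a set of triples, let $b(\tau)>0$ for $\tau\in\Sigma$, and let $\tau_0$ be a triple. Then*

$$\max\{\bar\rho_X(\tau_0):\bar\rho_X\le b\text{ on }\Sigma\}=\max\{c_H(\tau_0):c_H\le b\text{ on }\Sigma\},$$

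*and both maxima are attained. The square of the common value is the limit of a nonincreasing sequence of values of explicit semidefinite programs.*

The proof is in Section 6.3.

### 3.2. Mean squares

Call an array $c$ *monotone* if $c(A,B|C)=c(B,A|C)$ and

$$c(A,B|C)\le c(A',B|C)\qquad\text{for }A\subsetneq A'.\tag{3.3}$$

Call it *strictly monotone* if, in addition, its entries lie in $(0,1)$ and the inequalities (3.3) are strict. Mean profiles are monotone by Fact 1(i). Note that (3.3) never compares different conditioning sets.

**Theorem 3.2.** *Every strictly monotone array is the mean profile of random variables taking finitely many values. Hence the closure of the set of mean profiles is the set of all monotone arrays.*

The proof is in Section 6.4.

Thus no analogue of (1.1) holds for $E\rho_1^2$. Suppose that the mean squares are known to be small for a list of triples. Then the mean square for another triple is forced to be small only if that triple comes from a listed one by shrinking or interchanging $A$ and $B$.

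### 3.3. Undecidability

For essential suprema there are nontrivial inequalities, such as (2.2), and one may hope to list them all. The next result rules this out.

**Theorem 3.3.** *There is an algorithm that converts a Turing machine into a number $n$ and a set $\Sigma$ of triples of the forms $(i,j)$ and $(i,j|k)$, with the following properties.*

(i) *If the machine runs forever on the blank tape, then all random elements $X_1,\dots,X_n$ satisfy*

$$\rho^2(X_1,X_2)\le 11\max_{\tau\in\Sigma}\bar\rho_X(\tau).\tag{3.4}$$

(ii) *If it stops, then there are $X_1,\dots,X_n$ with $\bar\rho_X=0$ on $\Sigma$ and $\rho(X_1,X_2)>0$. They can be chosen to take finitely many values with a strictly positive joint probability function. They can also be chosen to be jointly normal vectors with a nonsingular covariance matrix.*

The proof is in Section 6.5. Since the halting problem is undecidable, the following is immediate.

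**Corollary 2.** *No algorithm decides whether an inequality of the form (3.4) is valid. No algorithm decides whether a list of statements $X_i\perp X_j$ and $X_i\perp X_j\mid X_k$ implies $X_1\perp X_2$. The second assertion holds within any class of distributions that contains all strictly positive distributions on finite product sets, or all nonsingular normal distributions of vectors $X_i$ of arbitrary dimension.*

## 4. An example

Here Theorem 3.1 is used to find the exact replacement for (1.1).

**Example 1.** *Let $r_{12},r_{13},r_{23},r_{12|3},r_{13|2},r_{23|1}$ be numbers in $(0,1)$, with the indices arranged so that $r_{12}\le\min(r_{13},r_{23})$. There are random variables with $\rho(X_i,X_j)=r_{ij}$ and $\bar\rho(X_i,X_j|X_k)=r_{ij|k}$ if and only if one of the following holds.*

(a) *$r_{12}\ge r_{13}r_{23}$, and for all three pairs $\{i,j\}$,*

$$r_{ij|k}\ge\frac{r_{ij}-r_{ik}r_{jk}}{\sqrt{(1-r_{ik}^2)(1-r_{jk}^2)}}.$$

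(b) *$r_{12}<r_{13}r_{23}$, and*

$$r_{13|2}^2\ge\frac{r_{13}^2-r_{12}^2}{1-r_{12}^2},\qquad r_{23|1}^2\ge\frac{r_{23}^2-r_{12}^2}{1-r_{12}^2}.$$

*Proof.* By Theorem 3.1, it suffices to consider nested families.

*Necessity.* For unit vectors $f\in H_i$ and $g\in H_j$,

$$\langle f,g\rangle=\langle P_kf,P_kg\rangle+\langle f-P_kf,g-P_kg\rangle.$$

Let $\langle f,g\rangle\to r_{ij}$ along a sequence for which $\|P_kf\|$ and $\|P_kg\|$ converge. This gives

$$r_{ij}\le uv+r_{ij|k}\sqrt{(1-u^2)(1-v^2)}\quad\text{for some }0\le u\le r_{ik},\ 0\le v\le r_{jk}.\tag{4.1}$$

By the Cauchy inequality, $r_{ij}^2\le r_{ik}^2+r_{ij|k}^2(1-r_{ik}^2)$. This is a case of the chain inequality in [13], and it gives the bounds in (b).

Now suppose that $r_{12}\ge r_{13}r_{23}$. Then each of $r=r_{ij}$, $s=r_{ik}$ and $t=r_{jk}$ is at least the product of the other two. Let

$$y(u,v)=\frac{r-uv}{\sqrt{(1-u^2)(1-v^2)}}.$$

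The partial derivatives of $y$ in $u$ and $v$ have the signs of $ru-v$ and $rv-u$. If $u/s\le v/t$, then raising $u$ to $sv/t$ does not increase $y$, because $rs\le t$. The other case is symmetric. On the segment from $(0,0)$ to $(s,t)$, both derivatives are nonpositive. So the minimum of $y$ over $[0,s]\times[0,t]$ is $y(s,t)$, and (4.1) gives the bounds in (a).

*Sufficiency.* For three unit vectors, let $H_I$ be the span of those indexed by $I$. Then $c_H(i,j|k)$ is the absolute value of the expression in (1.1), computed from their inner products.

In case (a),

$$0\le r_{12}-r_{13}r_{23}\le1-\max(r_{13},r_{23})\le\sqrt{(1-r_{13}^2)(1-r_{23}^2)}.$$

So unit vectors with inner products $r_{ij}$ exist, and they attain the three lower bounds.

In case (b), take the direct sum of two such families, with inner products $(g_{12},g_{13},g_{23})$ equal to

$$(r_{12},\,r_{13},\,r_{12}/r_{13})\quad\text{and}\quad(r_{12},\,r_{12}/r_{23},\,r_{23}).$$

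Each has $g_{12}=g_{13}g_{23}$. Hence $c_H(1,2|3)=0$ and $c_H(1,3|2)^2=(g_{13}^2-g_{12}^2)/(1-g_{12}^2)$, and similarly for $(2,3|1)$. The direct sum therefore has $c_H(i,j)=r_{ij}$ and attains the lower bounds.

In both cases, adding copies of the family in (3.2), with permuted indices, raises each $c_H(i,j|k)$ to its prescribed value. $\square$

For four variables, (4.1) and its versions with an additional conditioning variable are no longer sufficient. They are all satisfied if $r_{12|3}=r_{12|4}=r_{34}=0$ and all other pairwise entries equal $1$, whereas (2.2) then requires $r_{12}\le1/3$. The value $1/3$ is attained by $X_1=X_3+X_4+W$ and $X_2=X_3+X_4-W$, with $X_3,X_4,W$ independent standard normal.

## 5. Concluding remarks

The two summaries of $\rho_1$ vanish together, but they obey different laws. The essential suprema satisfy exactly the inequalities for angles in nested families, while the mean squares satisfy only symmetry and monotonicity.

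1. Theorem 3.1 makes counterexamples easy to find. For $n=4$, let $H_I$ be a fixed line if $I\supset\{1,2\}$ or $I\supset\{2,3,4\}$, and zero otherwise. Then $\bar\rho(X_1,X_3|X_2)$ and $\bar\rho((X_1,X_2),X_4|X_3)$ can be arbitrarily small while $\rho_1(X_1,(X_3,X_4)|X_2)=1$ almost surely. So a sequence can be nearly Markov forward in time and far from Markov backward in time.

2. The variables constructed for Theorem 3.1 need not have a joint density. Whether every profile is a limit of profiles of finite-valued variables is not settled here.

3. In Theorem 3.3, the numbers of values and the dimensions are not bounded in advance. If they are bounded, the implication problem is decidable by Tarski's theorem on real closed fields.

4. The proof of Theorem 3.2 uses dependence carried by rare events. Any inference across conditioning sets from small values of $E\rho_1^2$ therefore needs further assumptions on the distribution.

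## 6. Proofs

### 6.1. Proof of Lemma 1

Choose an odd prime $p$ with $p^{-1/2}\le\varepsilon$, and write $G=G_N$. For each nonempty $K\subset N$, encode $G_K$ by a Borel injection as a sequence $(s_{K,l})_l$ in the field $\mathbb F_p$. Use a finite sequence if $G_K$ takes finitely many values.

Given $G$, do the following independently for each block $(K,l)$. Draw $T$ uniformly from $\mathbb F_p$ and put

$$W_{K,l}=(T,\,T^2+s_{K,l})\in\mathbb F_p^2.$$

Then draw shares $(U_{K,l,i})_{i\in K}$ in $\mathbb F_p^2$ uniformly among the tuples with sum $W_{K,l}$. Let $X_i$ consist of all the shares $U_{K,l,i}$ with $K\ni i$.

The construction has three properties.

- **(C1)** $G_I$ is a function of $X_I$.
- **(C2)** $X_I$ and $G$ are conditionally independent given $G_I$.
- **(C3)** $\rho_1(X_A,X_B|X_C,G)\le\varepsilon$ for every triple.

For (C1), add the shares in the block $(I,l)$ to recover $W_{I,l}$, and hence $s_{I,l}$.

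For (C2), note that the shares in any proper subset of a block are independent and uniform, whatever the value of $W_{K,l}$. So the distribution of $X_I$ given $G$ depends only on the $G_K$ with $K\subset I$, and these are functions of $G_I$.

For (C3), condition on $(X_C,G)$. The blocks remain independent. By (K1), it suffices to bound, within one block $(K,l)$, the maximal correlation between the shares indexed by $A$ and those indexed by $B$. These are independent if $K$ misses $A$ or $B$, or if $K\not\subset ABC$.

In the remaining case, $W=W_{K,l}$ is still uniform on its parabola. Given $W$, the shares indexed by $K\cap AB$ are uniform subject to having sum $W-w$, where $w$ is the sum of the known shares. Each of the two groups of shares is uniform, so its nontrivial characters form an orthonormal basis of its complex functions of mean zero.

For characters $\chi_i$ of $\mathbb F_p^2$, the expectation of $\prod_{i\in K\cap AB}\chi_i(U_{K,l,i})$ is zero unless all the $\chi_i$ equal a single character $\chi$. In that case its modulus is $|E\chi(W)|$. For nontrivial $\chi$, this has the form

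$$\frac1p\Bigl|\sum_{t\in\mathbb F_p}e^{2\pi\sqrt{-1}\,(at+bt^2)/p}\Bigr|,\qquad(a,b)\ne(0,0).$$

It is $0$ if $b=0$, and it is $p^{-1/2}$ otherwise, by the formula for quadratic Gauss sums. Thus the cross-covariance matrix in the character bases has at most one nonzero entry in each row and column, of modulus at most $\varepsilon$. This proves (C3).

It remains to deduce (3.1). By (C1) and (C2), the distribution of $G$ given $X_C$ is its distribution given $G_C$. Therefore

$$\rho_1(G_{AC},G_{BC}|X_C)=R,$$

and the lower bound in (3.1) follows from (C1).

For the upper bound, take bounded $f=f(X_A)$ and $g=g(X_B)$, and put $f_0=E(f|X_C,G)$ and $g_0=E(g|X_C,G)$. By (C2) for $I=AC$, $f_0$ is a function of $(X_C,G_{AC})$. Likewise, $g_0$ is a function of $(X_C,G_{BC})$. Write $\sigma(\cdot)$ for the conditional standard deviation given $X_C$. Then

$$\begin{aligned}
\operatorname{Cov}(f,g|X_C)&=\operatorname{Cov}(f_0,g_0|X_C)+E\bigl((f-f_0)(g-g_0)|X_C\bigr)\\
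&\le R\,\sigma(f_0)\sigma(g_0)+\varepsilon\,\sigma(f-f_0)\sigma(g-g_0)\\
&\le\max(R,\varepsilon)\,\sigma(f)\sigma(g).
\end{aligned}$$

The second line uses (C3). The third uses the Cauchy inequality and $\sigma^2(f)=\sigma^2(f_0)+\sigma^2(f-f_0)$. Applying this to the countable set $\mathcal D$ in the proof of Fact 1 completes the proof. $\square$

### 6.2. Proof of Theorem 3.1

For (i), let $H_I$ be the space of square integrable functions of $X_I$ with mean zero, and apply Fact 1(ii).

For (ii), let $\Xi(h)$, $h\in H_N$, be a centered normal family with $E\,\Xi(h)\Xi(h')=\langle h,h'\rangle$. Let $G_I$ list the values of $\Xi$ on an orthonormal basis of $H_I$. This is a nested system.

Fix a triple, and let $V_A$ and $V_B$ list the values of $\Xi$ on orthonormal bases of $H_{AC}\ominus H_C$ and $H_{BC}\ominus H_C$. Then $G_{AC}$ and $(G_C,V_A)$ determine each other almost surely, and so do $G_{BC}$ and $(G_C,V_B)$. Moreover, $(V_A,V_B)$ is independent of $G_C$. By (K2),

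$$\rho_1(G_{AC},G_{BC}|G_C)=\rho(V_A,V_B)=c_H(A,B|C)\quad\text{almost surely}.$$

Apply Lemma 1, after decreasing $\varepsilon$ so that it is below every positive entry of $c_H$.

For (iii), suppose that $c_{H^m}\to c$, and fix a free ultrafilter $\mathcal U$ on the positive integers. Give the bounded sequences $(v_m)$, $v_m\in H^m_N$, the inner product $\lim_{\mathcal U}\langle v_m,w_m\rangle$. Factor out the null vectors and complete.

A bounded sequence of operators acts termwise on this Hilbert space. The action respects sums, products and adjoints, and its norm is the $\mathcal U$-limit of the norms. So the sequences $(P_I^m)_m$ define nested orthogonal projections $P_I$ with

$$\|P_{AC}P_{BC}-P_C\|=c(A,B|C).$$

Choose countably many unit vectors on which these norms are approached. The smallest closed subspace that contains them and is invariant under all the $P_I$ is separable. Restriction to it gives a nested family with array $c$. $\square$

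### 6.3. Proof of Corollary 1

The maximum on the right is attained by Theorem 3.1(iii). It bounds the left side by (i). If it is positive, it is attained by random variables by (ii), with $\varepsilon\le\min b$. If it is zero, it is attained by constants.

Let $D_\tau=P_{AC}P_{BC}-P_C$. The squared maximum is the supremum of $\langle v,D_{\tau_0}^*D_{\tau_0}v\rangle$ over unit vectors $v$ and self-adjoint operators $P_I$ such that

$$\pm(P_I^2-P_I)\ge0,\quad -P_\emptyset\ge0,\quad P_J-P_I\ge0\ \ (I\subset J),\quad b(\tau)^2-D_\tau^*D_\tau\ge0\ \ (\tau\in\Sigma).$$

The redundant constraint $2^n-\sum_IP_I^2\ge0$ may be added. Pironio, Navascués and Acín [14, Theorem 1] show that, for a polynomial objective and finitely many polynomial operator inequalities that include such a bound, the values of the semidefinite moment relaxations converge monotonically to the optimum over all Hilbert spaces. $\square$

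### 6.4. Proof of Theorem 3.2

First, a nested system is built that produces dependence for one conditioning set only. Fix a triple $\tau=(A,B|C)$ and numbers $r\in(0,1)$ and $\delta,\kappa\in(0,1/2)$.

Let $\xi$ and $\eta$ be Bernoulli$(\kappa)$ variables that are equal with probability $r$ and are otherwise drawn independently. For $i\notin C$, let $\zeta_i=\max(\xi,\eta,\beta_i)$, where the $\beta_i$ are further independent Bernoulli$(\delta)$ variables. Let $G_I^\tau$ list

- $\zeta_i$ for each $i\in I\setminus C$;
- $\xi$, if $I\supset AC$;
- $\eta$, if $I\supset BC$.

This is a nested system. For a triple $\tau'=(A',B'|C')$, put

$$R^\tau(\tau')=\rho_1(G^\tau_{A'C'},G^\tau_{B'C'}|G^\tau_{C'}).$$

Write $\tau\preceq\tau'$ if $C=C'$ and, possibly after interchanging $A'$ and $B'$, both $A\subset A'$ and $B\subset B'$. The claim is that, outside an event of probability at most $\delta+2\kappa$,

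$$\bigl|R^\tau(\tau')-r\,1\{\tau\preceq\tau'\}\bigr|\le\omega,\tag{6.1}$$

where $\omega=\omega(n,\delta,\kappa)$ does not depend on $r$ and tends to $0$ as $\kappa\to0$.

*Case 1: $C'$ contains some $i\notin C$.* The event $\{\zeta_i=0\}$ is determined by $G^\tau_{C'}$ and has probability at least $1-\delta-2\kappa$. On this event $\xi=\eta=0$, and the unobserved $\zeta_j$ are conditionally independent. So $R^\tau(\tau')=0$.

*Case 2: $C'\subset C$.* Now $G^\tau_{C'}$ is constant, and the lists $G^\tau_{A'C'}$ and $G^\tau_{B'C'}$ have no item in common. Call a value of a list *rare* if it shows $\xi=1$ or $\eta=1$, and *ordinary* otherwise. Rare values have probability at most $2\kappa$.

The joint distribution is within $2\kappa$ in total variation of the one with $\xi=\eta=0$. Under the latter, the lists are independent and every ordinary value has probability at least $\delta^n$. Hence the entries of the matrix in (K3) for two ordinary values tend to $0$. An entry for an ordinary value $u$ and a rare value $v$ is at most $\sqrt{P(v)/P(u)}$ in modulus, so it also tends to $0$. Both bounds are uniform in $r$.

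Both lists have rare values exactly when one contains $\xi$ and the other contains $\eta$. Since $C'\subset C$, this happens exactly when $\tau\preceq\tau'$. Each list then has a single rare value, and the corresponding entry is

$$\frac{P(\xi=\eta=1)-\kappa^2}{\kappa}=r(1-\kappa).$$

This proves (6.1).

Now let $c$ be a monotone array with entries in $(0,1)$, and let $t$ be the number of triples. Take independent systems $G^\tau$ with $r=c(\tau)$, and put $G_I=(G_I^\tau)_\tau$. By (K1), the conditional maximal correlation of this system at $\tau'$ is $\max_\tau R^\tau(\tau')$. By monotonicity, $\max_{\tau\preceq\tau'}c(\tau)=c(\tau')$.

Apply Lemma 1, with encodings that do not depend on $c$, and let $F(c)$ be the mean profile of the resulting finite-valued variables. By (6.1) and (3.1),

$$\|F(c)-c\|_\infty\le\sqrt{t(\delta+2\kappa)}+\omega+\varepsilon.\tag{6.2}$$

The distribution of these variables has a fixed finite support and depends continuously on $c$. So $F$ is continuous by (K3).

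Let $c_0$ be strictly monotone. For small $\gamma>0$, the cube of symmetric arrays with $\|c-c_0\|_\infty\le\gamma$ consists of strictly monotone arrays. Choose $\delta$ and $\varepsilon$, and then $\kappa$, so that the right side of (6.2) is at most $\gamma$. The map $c\mapsto c_0+c-F(c)$ sends the cube into itself. By Brouwer's theorem it has a fixed point $c$, and then $F(c)=c_0$.

Finally, the strictly monotone arrays are dense among the monotone ones, as is seen by taking convex combinations with the array $(|A|+|B|)/(n+1)$. $\square$

### 6.5. Proof of Theorem 3.3

By (2.1), a conditional independence statement allows a factor to be inserted into a product of projections. The set $\Sigma$ is chosen so that a computation that never stops makes $P_1P_2$ equal to arbitrarily long products, whose norms tend to zero. Simulation of machines by rewriting rules goes back to Post [15], and reductions from semigroups with zero were used for database dependencies by Gurevich and Lewis [5].

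**Step 1. Rewriting rules.** Take a deterministic machine with a one-sided tape. It stops if no instruction applies or if the head leaves the tape.

The alphabet consists of the tape symbols, including the blank $0$, a filler $*$, an end mark $\triangleleft$, and two letters $q^+,q^-$ for each state $q$. The letter $q^+$ reads to its right, and $q^-$ reads to its left.

An instruction that reads $a$ in state $q$, writes $b$ and enters state $s$ gives two rules, with left sides $q^+a$ and $aq^-$. Their common right side is $*\,b\,s^+$ if the head moves right, and $s^-b\,*$ if it moves left. For every state $q$, add the rules

$$q^+{*}\Rightarrow{*}{*}\,q^+,\qquad {*}\,q^-\Rightarrow q^-{*}{*},\qquad q^+\triangleleft\Rightarrow q^+0\,\triangleleft.$$

Every rule replaces two letters by three and preserves the number of state letters. A word with one state letter can be rewritten in at most one way.

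Let $w_0=q_0^+\triangleleft$, where $q_0$ is the initial state, and let $w_0\Rightarrow w_1\Rightarrow\cdots$ be its derivation. Ignoring fillers, it follows the computation, with finitely many rewritings between successive instructions. So it is infinite exactly when the machine runs forever. The word $w_m$ has length $m+2$.

**Step 2. The set $\Sigma$.** Let $\Lambda$ be the set of words of length one or two. Take a finite tournament on a set $V$, $|V|\ge4$, with arcs labeled by elements of $\Lambda$, that has the following property.

- **(E)** For any three distinct vertices, and any choice of a direction and a label for each, some fourth vertex is joined to them by arcs with these directions and labels.

Such a tournament exists by the argument of Erdős [4]. If directions and labels are chosen uniformly and independently, then (E) fails with probability at most

$$|V|^3(2|\Lambda|)^3\bigl(1-(2|\Lambda|)^{-3}\bigr)^{|V|-3},$$

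which is less than $1$ for large $|V|$. One can therefore be found by exhaustive search. Number the vertices so that $1\to2$ is an arc labeled $w_0$.

The set $\Sigma$ has triples of two kinds.

- **(S1)** Include $(x,y|z)$ whenever $x\xrightarrow{u}y$ and $x\xrightarrow{v}z\xrightarrow{v'}y$, and either $u=vv'$ or $u\Rightarrow vv'$ is a rule.
- **(S2)** For each arc $x\to y$, add two new indices $e,e'$ and include $(x,y|e)$, $(x,y|e')$ and $(e,e')$.

Let $N$ consist of $V$ and the new indices. Each three-element subset of $N$ carries at most one triple of $\Sigma$, since a transitive triangle has a unique middle vertex.

**Step 3. Proof of (i).** Let $\delta=\max_\Sigma\bar\rho_X$ and $P_x=P_{X_x}$. It may be assumed that $\delta\le1/11$, since otherwise (3.4) is trivial. By Theorem 3.1(i), (2.2) and (S2),

$$\|P_xP_y\|\le\frac{1+5\delta}{3-\delta}\le\frac12\qquad\text{for every arc }x\to y.\tag{6.3}$$

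The claim is that for each $m\ge1$ there is a directed walk $1=x_0\to\cdots\to x_m=2$ whose labels spell $w_{m-1}$ and for which

$$\|P_1P_2-P_{x_0}P_{x_1}\cdots P_{x_m}\|\le(m-1)^2\delta.\tag{6.4}$$

For $m=1$, take the arc $1\to2$. Suppose that the claim holds for $m$. Since $w_{m-1}$ has $m+1$ letters, exactly one arc of the walk has a label of length two. This long label can be moved along the walk as follows.

Suppose the walk contains $x\xrightarrow{ab}z\xrightarrow{c}y$, where $a,b,c$ are letters. The three vertices are distinct, because a tournament has no loops or two-cycles. By (E), there is a vertex $z'$ with

$$x\xrightarrow{a}z',\qquad z'\xrightarrow{b}z,\qquad z'\xrightarrow{bc}y.$$

Both $(x,z|z')$ and $(z',y|z)$ belong to $\Sigma$. By (2.1), inserting $z'$ and then deleting $z$ changes the product by at most $2\delta$ in norm. The result is $x\xrightarrow{a}z'\xrightarrow{bc}y$, which spells the same letters. A move to the left is symmetric.

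After at most $m-1$ moves, the long label $u$ is the pair of letters rewritten in the step $w_{m-1}\Rightarrow w_m$. Write that rule as $u\Rightarrow vv'$ with $v,v'\in\Lambda$. By (E), the arc $x\xrightarrow{u}y$ can be replaced by $x\xrightarrow{v}z\xrightarrow{v'}y$, and by (S1) this changes the product by at most $\delta$. Since $(m-1)^2+2(m-1)+1=m^2$, the claim holds for $m+1$.

The product in (6.4) equals $(P_{x_0}P_{x_1})\cdots(P_{x_{m-1}}P_{x_m})$. So (6.3) gives

$$\rho(X_1,X_2)\le2^{-m}+(m-1)^2\delta\qquad\text{for all }m\ge1.$$

If $\delta=0$, let $m\to\infty$. Otherwise choose $m$ with $2^{-m}\le\sqrt\delta<2^{1-m}$. Since $k^22^{-k}\le9/8$ for integers $k\ge0$, it follows that $\rho(X_1,X_2)\le(17/8)\sqrt\delta$. This implies (3.4).

**Step 4. Matrices for a machine that stops.** Suppose that the derivation ends with the word $w_*$. Let $\equiv$ be the equivalence relation obtained by applying the rules inside words in either direction, and let $[u]$ be the class of $u$.

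If $w\Rightarrow w'$ and $w$ has one state letter, then $w$ derives $w_*$ if and only if $w'$ does. This is because rewriting is deterministic and $w_*$ cannot be rewritten. Hence every word equivalent to $w_0$ derives $w_*$, and so has length at most $|w_*|$.

Let $\mathcal B$ be the set of classes $[u]$ such that $uv\equiv w_0$ for some $v$, where empty words are allowed. Then $\mathcal B$ is finite, and so is each of its classes. Let $h[u]$ be the greatest length of a word in $[u]$.

For $0<\varepsilon<1$ and a word $w$, define a $\mathcal B\times\mathcal B$ matrix by

$$M_w([u],[uw])=\varepsilon^{\,h[uw]-h[u]}\qquad\text{whenever }[uw]\in\mathcal B,$$

with all other entries zero. Since $[uww']\in\mathcal B$ implies $[uw]\in\mathcal B$, one has $M_wM_{w'}=M_{ww'}$. Equivalent words have equal matrices. The row of the empty word shows that $M_{w_0}\ne0$. Also $h[uw]\ge h[u]+|w|$, so the entries of $M_w$ are at most $\varepsilon$ when $w$ is nonempty.

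For distinct $x,y\in N$, define matrices $T_{xy}=T_{yx}^T$ as follows. For an arc $x\xrightarrow{u}y$ with added indices $e,e'$, put

$$T_{xy}=M_u,\qquad T_{xe}=T_{xe'}=\varepsilon^{-1/2}M_u,\qquad T_{ey}=T_{e'y}=\varepsilon^{1/2}I.$$

For all other pairs, including $\{e,e'\}$, take the zero matrix. All entries are at most $\sqrt\varepsilon$, $T_{12}\neq0$, and

$$T_{xy}=T_{xz}T_{zy}\qquad\text{for every }(x,y|z)\in\Sigma.\tag{6.5}$$

**Step 5. Proof of (ii).** For small $\varepsilon$, the block matrix with identity blocks on the diagonal and blocks $T_{xy}$ elsewhere is positive definite. Normal vectors with this covariance matrix satisfy all the statements in $\Sigma$, by (6.5) and $T_{ee'}=0$. Since $T_{12}\ne0$, $X_1$ and $X_2$ are dependent.

For finite ranges, let each $X_x$ take values $s_x\in\{-1,1\}^{\mathcal B}$, and put $k_{xy}=s_x^TT_{xy}s_y$. With respect to the uniform distribution, consider the density

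$$1+\sum_{\{x,y\}\subset N}k_{xy}+\sum_{(x,y|z)\in\Sigma}\bigl(k_{xz}k_{zy}-k_{xy}\bigr).\tag{6.6}$$

It is strictly positive for small $\varepsilon$. Each term of either sum averages to zero over any one of its arguments; for the argument $s_z$ in the second sum, this is (6.5). So (6.6) is a probability density, and a marginal density is obtained by keeping the terms whose arguments are all retained.

The density of $(X_x,X_y)$ is therefore $1+k_{xy}$. Thus $X_e$ and $X_{e'}$ are independent, while $X_1$ and $X_2$ are not. For $(x,y|z)\in\Sigma$, the density of $(X_x,X_z,X_y)$ is

$$1+k_{xz}+k_{zy}+k_{xz}k_{zy}=(1+k_{xz})(1+k_{zy}),$$

so $X_x$ and $X_y$ are conditionally independent given $X_z$. $\square$
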